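# Recovering Longitudinal Networks from a Single Merged Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** The edges of a longitudinal network are usually merged over time intervals before estimation, and merging across a change point is treated as a source of bias. We ask whether merging can be undone. In the Poisson tensor model of Zhang and Wang (2022), we merge the whole observation window into one static network and discard every time stamp. For generic node embeddings, this network still determines the number of regimes and their durations. It determines the regimes themselves if and only if two explicit symmetry groups are trivial. For generic regimes, the required network size is given by counting parameters, up to one node on each side. For a fixed number of regimes and under a regularity condition, a polynomial-time algorithm estimates them with squared error of order $1/(nT)$ whenever the average degree $nT$ diverges. This rate cannot be improved even with all time stamps. When $T\succeq1$, the durations are estimated at the optimal rate $1/(n\sqrt T)$. In contrast, merging can be irreversible when the network varies continuously.

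## 1 Introduction

A longitudinal network records which nodes interact and when (Holme and Saramäki, 2012). Few edges occur near any given time, so most methods first pool the edges over intervals or smooth them. The resulting layers can be analyzed by low-rank tensor methods (Han et al., 2022; Cai et al., 2023; Liu et al., 2026) or by spectral projection (Modell et al., 2023; Corneck et al., 2026).

The choice of intervals is considered crucial, because an interval that contains a change point mixes different structures. Zhang and Wang (2022) quantify the resulting bias when the log-intensity has low Tucker rank, and they reduce it by merging adaptively. Romero et al. (2025) adapt the resolution by wavelet thresholding. In the model of Zhang and Wang, however, merging adds intensities, whereas the low-rank structure belongs to their logarithms. The merged network therefore falls outside the static model, and its departure from that model may reveal what was merged.

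The closest earlier work concerns aggregated multiplex networks. Abraham et al. (2013) reconstruct several latent metrics, with low distortion, from an unlabeled union of small-world graphs. They assume that the metrics are locally almost uncorrelated, whereas our regimes all share the same embeddings. Vallès-Català et al. (2016) give evidence that real networks aggregate several block models, but their approximation does not determine the layers. Yang et al. (2018) observed that mixing softmax models destroys low rank, and Bing et al. (2024) study such mixtures when the features are observed. To our knowledge, neither identifiability nor an error rate is known for a merged Poisson tensor model with both sets of embeddings unknown.

In this paper, we study the most extreme merging scheme, which has only one interval. We make three contributions. First, we characterize what the merged network determines, and find the network size at which identifiability begins. The main tool is the functional transcendence theorem of Ax (1971). Second, we construct an estimator that recovers the underlying tensor, up to the order of its slices, at a rate that is optimal even when time stamps are observed. It improves the bound of Zhang and Wang (2022) for $T\preceq n$, and it applies down to $T\succ1/n$. Third, we estimate the durations at the optimal rate, and show that any diverging number of time stamps then restores the order.

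Section 2 presents the model and the method, and Section 3 gives the algorithm. Section 4 states the theory. Section 5 gives examples in which merging cannot be undone, and Section 6 concludes. The proofs are in the Appendix.

**Notations.** Let $[m]=\{1,\dots,m\}$ and $n=\max(n_1,n_2)$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. For $n_1\times n_2$ matrices, let $\langle A,A'\rangle_n=\operatorname{tr}(A^\top A')/(n_1n_2)$, with norm $\|\cdot\|_n$. We write $a\preceq b$ for $a=O(b)$, $a\prec b$ for $a=o(b)$, and $a\asymp b$ if $a\preceq b\preceq a$. Positive constants $c$ and $C$ may vary from line to line and do not depend on $n$ or $T$. "Almost every" refers to Lebesgue measure.

## 2 Proposed method

### 2.1 Poisson point process and complete merging

The edges from out-node $i\in[n_1]$ to in-node $j\in[n_2]$ form independent Poisson processes on $[0,T)$ with intensities $\lambda_0e^{\theta_{ij}(t)}$, where
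$$
\theta_{ij}(t)=\mathcal S\times_1u_i^\top\times_2v_j^\top\times_3w(t)^\top=u_i^\top B(t)v_j .
$$
Here $\mathcal S\in\mathbb R^{r_1\times r_2\times r_3}$, and the embeddings $u_i$ and $v_j$ are the rows of $U$ and $V$. We rescale time so that $\lambda_0=1$, and we allow $T\to0$.

Suppose $w(t)$ is piecewise constant. Then $B(t)$ takes distinct values $B_1,\dots,B_K$, called *regimes*, during fractions $\ell_1,\dots,\ell_K>0$ of the window, called *durations*. The target is $\ell$ together with the tensor $\mathcal M$ whose slices are $\Theta_k=UB_kV^\top$. We observe only the total counts
$$
Y_{ij}\sim\text{Poisson}(TF_{ij}),\qquad F_{ij}=f(u_i,v_j),\qquad f(u,v)=\sum_{k=1}^K\ell_ke^{u^\top B_kv}. \tag{1}
$$

Write $\beta=(\ell,B_1,\dots,B_K)$ and $z=(\beta,U,V)$. We take $r_1$ and $r_2$ to be known. We call $\beta$ *nondegenerate* if these are the true ranks, that is,
$$
\bigcap_k\ker B_k^\top=\{0\},\qquad\bigcap_k\ker B_k=\{0\}.
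$$
Two parameters are *equivalent* if they differ by a relabeling of the regimes and a change of bases $(U,V,B_k)\mapsto(UA_1,VA_2,A_1^{-1}B_kA_2^{-\top})$. Quantities computed from another parameter $\tilde z$ carry a tilde. Since (1) does not involve the order of the regimes, we use the loss
$$
\mathcal L(\tilde z)=\min_\pi\sum_{k=1}^K\Big\{(\tilde\ell_{\pi(k)}-\ell_k)^2+\|\tilde\Theta_{\pi(k)}-\Theta_k\|_n^2\Big\},
$$
where $\pi$ ranges over permutations of $[K]$.

### 2.2 Unmerging via anchor nodes

For a constant $b$, let $\mathcal C$ be the set of parameters with $\ell$ in the closed simplex and with all $\|B_k\|_F$, $\|u_i\|$ and $\|v_j\|$ at most $b$. Cover the simplex and these balls by grids of mesh $(nT)^{-1/2}$. Put
$$
m=m(K)=(K+6)(r_1r_2+1).
$$
Given an estimate $H$ of $F$, we define $\mathcal U(H)\in\mathcal C$ in three steps.

1. Enumerate all ordered lists $I$ and $J$ of $m$ distinct out-nodes and in-nodes, called *anchors*, and all grid values of $(\tilde\beta,\tilde U_I,\tilde V_J)$.
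2. Complete each choice to a candidate $\tilde z$. For $i\notin I$, let $\tilde u_i$ be a grid point minimizing $\sum_{j\in J}\{\tilde f(\tilde u_i,\tilde v_j)-H_{ij}\}^2$. Treat $j\notin J$ symmetrically.
3. Return a candidate minimizing $\|\tilde F-H\|_n$.

Guessing a few nodes and extending to the rest follows the exhaustive sampling idea of Arora et al. (1999).

### 2.3 Refined estimation of the durations

Split each count with a fair coin per edge. This gives independent matrices $Y'$ and $Y''$, each with mean $TF/2$. Let $\hat z$ be the estimate of Section 3 computed from $Y'$. For a direction $\dot z$, let $\dot F$ be the derivative of $F$ at $\hat z$ in that direction. Let $\Omega_k$ solve the linear program
$$
\min_\Omega\ \max_{i,j}|\Omega_{ij}|\quad\text{subject to}\quad\langle\Omega,\dot F\rangle_n=\dot\ell_k\ \text{ for all }\dot z, \tag{2}
$$
with $\Omega_k=0$ if the program is infeasible. We use the one-step estimate
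$$
\check\ell_k=\hat\ell_k+\langle\Omega_k,\,2Y''/T-\hat F\rangle_n .
$$

## 3 Computation

If $T\ge n^{-1/2}$, let $X=Y/T$. Otherwise, form the binary matrix with entries $\mathbf 1\{Y_{ij}>0\}$, set to zero all rows and columns whose sums exceed $4e^{b^3}nT$, and divide by $T$ to obtain $X$.

Let $\mathcal T_\tau$ replace each singular value $\sigma$ of a matrix by $(\sigma-\tau)_+$. Take $\tau=C_0\sqrt{n/T}$, where $C_0$ is a large constant depending only on $b$. Starting from any $z^{(0)}\in\mathcal C$, iterate
$$
H^{(s+1)}=F^{(s)}+\mathcal T_\tau(X-F^{(s)}),\qquad z^{(s+1)}=\mathcal U(H^{(s+1)}). \tag{3}
$$
The estimate is $\hat z=z^{(R)}$ with $R=\lceil\log_2(nT)\rceil$.

To select the number of regimes, run (3) with $1,2,\dots$ regimes. Let $\hat K$ be the first number for which $\|X-\hat F\|_2\le n(nT)^{-1/4}$.

**Remark 1.** For fixed $K$, $r_1$ and $r_2$, the running time is polynomial in $n$ and $nT$. The exponent is large, so the algorithm is mainly of theoretical interest. The usual analysis of thresholding for an analytic kernel loses logarithmic factors (Xu, 2018). We avoid them by thresholding the residual.

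## 4 Theory

### 4.1 Identifiability

We study generic identifiability, in the spirit of Allman et al. (2009). Genericity is required only of the true parameter, and competitors may have arbitrary embeddings. In a competitor, we pool equal regimes and delete those of zero duration.

Let $\mathcal G_1$ be the finite group of matrices $G$ such that, for some permutation $\sigma$,
$$
G^\top B_k=B_{\sigma(k)}\quad\text{and}\quad\ell_k=\ell_{\sigma(k)}\qquad\text{for all }k.
$$
Define $\mathcal G_2$ likewise, with $B_kG$ in place of $G^\top B_k$. Replacing any single $u_i$ by $Gu_i$, with $G\in\mathcal G_1$, leaves $F$ unchanged, and the same holds for $v_j$ and $\mathcal G_2$. The first theorem shows that there is no other ambiguity.

**Theorem 1 (What the merged network determines).** *Let $\beta$ be nondegenerate, let $\bar K\ge K$, and suppose $\min(n_1,n_2)\ge m(\bar K)$. For almost every $(U,V)$, every parameter with at most $\bar K$ regimes and $\tilde F=F$ is equivalent to one with*
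$$
\tilde\beta=\beta,\qquad\tilde u_i\in\mathcal G_1u_i,\qquad\tilde v_j\in\mathcal G_2v_j\qquad\text{for all }i,j. \tag{4}
$$
*Thus $F$ determines $K$ and the durations. It determines the set $\{(\ell_k,\Theta_k):k\in[K]\}$ if and only if $\mathcal G_1$ and $\mathcal G_2$ are trivial.*

**Remark 2.** Both groups are trivial if the durations are distinct, or if $\bar B=\sum_k\ell_kB_k$ is square and invertible. The theorem also covers regimes with unrelated embeddings, by taking the $B_k$ to be projections onto disjoint blocks of coordinates. In particular, a large matrix that is a weighted average of entrywise exponentials of $K$ generic rank-$s$ matrices has only one decomposition into $K$ such terms of rank at most $s$.

For generic regimes, the required size can be determined almost exactly. Suppose each $r_a$ is at most the product of the other two, and $r_3\le K$. Let $W\in\mathbb R^{K\times r_3}$ list the values of $w(t)$. The number of free parameters in $(\ell,\mathcal M)$ is
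$$
p(n_1,n_2)=r_1r_2r_3+r_1(n_1-r_1)+r_2(n_2-r_2)+r_3(K-r_3)+K-1 .
$$

**Theorem 2 (Required network size).** *Suppose $\min(n_1,n_2)>2\max(r_1,r_2)$. The following hold for almost every $(\ell,\mathcal S,W,U,V)$.*

*(a) The Jacobian of $F$ has rank $\min\{n_1n_2,\,p(n_1,n_2)\}$. If $n_1n_2<p(n_1,n_2)$, a continuum of pairs $(\ell,\mathcal M)$ give the same $F$.*

*(b) If $(n_1-1)(n_2-1)\ge p(n_1-1,n_2-1)$, then $F$ determines $\{(\ell_k,\Theta_k):k\in[K]\}$ among all models with at most $K$ regimes and Tucker ranks at most $(r_1,r_2,r_3)$.*

For example, take ranks $(3,3,3)$ and $K=5$, as in the simulations of Zhang and Wang (2022). A $10\times10$ merged intensity generically determines all five regimes, and an $8\times8$ one does not.

### 4.2 Error analysis for the regimes

We assume $n_1\asymp n_2\to\infty$ and $nT\to\infty$, together with two conditions.

**(C1)** The parameter $\beta$ is fixed and nondegenerate, with $\|B_k\|_F\le b$. The embeddings $u_i$ and $v_j$ are drawn independently from two fixed densities, whose supports $\mathcal D_1$ and $\mathcal D_2$ lie in the centered balls of radius $b$.

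**(C2)** For $u\in\mathcal D_1$ and $u',h\in\mathbb R^{r_1}$, the identity $f(u',\cdot)=f(u,\cdot)$ implies $u'=u$, and the identity $h^\top\nabla_uf(u,\cdot)=0$ implies $h=0$. The symmetric statements hold for $v\in\mathcal D_2$.

If $\bar B$ is invertible, then (C2) holds for any supports, by differentiating at $v=0$ or $u=0$. More generally, it holds when both groups are trivial and the supports avoid finitely many proper subspaces. These subspaces are given at the end of the proof of Lemma 3.

**Theorem 3 (Optimal rate without time stamps).** *Under (C1) and (C2), with probability approaching 1, we have $\hat K=K$, and the iterates (3) with $K$ regimes satisfy*
$$
\mathcal L(z^{(R)})\le\frac C{nT}+C2^{-R}\qquad\text{for all }R\text{ and all }z^{(0)}\in\mathcal C .
$$
*Conversely, every estimator has loss at least $c/(nT)$ with probability approaching 1, even if it is given $\beta$, $V$ and all time stamps.*

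The two terms are the estimation variance and the optimization error. No term arises from merging bias, although the single interval contains every change point.

### 4.3 Error analysis for the durations

**Theorem 4 (Improved estimate of the durations).** *Under (C1) and (C2), after relabeling the regimes,*
$$
\max_k|\check\ell_k-\ell_k|=O_P\Big(\frac1{n\sqrt T}+\frac1{nT}\Big).
$$
*If $K\ge2$, every test based on $Y$ between $\ell$ and $\ell+c(n\sqrt T)^{-1}(1,-1,0,\dots,0)$ has error probabilities summing to at least $1/2$. Hence the rate is optimal for $T\succeq1$.*

Only the order of the regimes remains unknown, and very few time stamps reveal it.

**Corollary 1.** *Suppose in addition that each regime occupies one interval, and that each edge keeps its time stamp independently with a known probability $\rho\le1/2$, where $\rho n^2T\to\infty$. Then the vector $\eta$ of change points can be estimated with*
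$$
\|\hat\eta-\eta\|_\infty/T=O_P\Big(\frac1{n\sqrt T}+\frac1{nT}\Big).
$$

Table 1 compares these rates with Corollary 2 and Theorem 3 of Zhang and Wang (2022).

| Target | Adaptive merging, all time stamps | Unmerging, no time stamps | The latter is optimal |
|---|---|---|---|
| Slices (squared error) | $\frac1{nT}+\frac{\log^{2+2\epsilon}n}{T^2}$ | $\frac1{nT}$ | with or without time stamps |
| Durations | $\frac{\log^{1/2+\epsilon}(nT)}{n\sqrt T}$ | $\frac1{n\sqrt T}$ | without time stamps |

Table 1: Error bounds for fixed $K$ and $\log(nT)\prec T\prec n^2/\log(nT)$. The bounds for adaptive merging require neither (C2) nor random embeddings.

## 5 Examples of irreversible merging

The exponential link and the genericity of the embeddings both matter. With the identity link, $F=U\bar BV^\top$ is a one-regime model. If $U$ and $V$ are membership matrices of a block model, then $F$ is again a one-regime block model. If all embeddings have first coordinate 1, then $\ell_k$ is confounded with the intercept $(B_k)_{11}$.

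The number of regimes must also be limited. Let $O_\alpha$ be the planar rotation by angle $\alpha$, and let $\Sigma=\operatorname{diag}(1,-1)$.

**Proposition 1.** *The trajectories $B(t)=I_2+O_{2\pi t/T}$ and $B'(t)=I_2+O_{2\pi t/T}\Sigma$ give the same distribution of $Y$ for all embeddings, although $\|B(t)-B'(s)\|_F=2$ for all $s$ and $t$.*

*Now round the angles down to multiples of $2\pi/K$, let the embeddings have norm at most $b$, and put $N=n^2T$. If $K\ge(\frac12+\epsilon)\log N/\log\log N$ for a fixed $\epsilon>0$, the total variation distance between the two distributions of $Y$ tends to zero as $N\to\infty$.*

Both rounded models have $\bar B=I_2$, so they satisfy (C2). This failure is therefore unrelated to the symmetry groups of Theorem 1.

## 6 Discussion

With finitely many regimes and generic parameters, complete merging erases only the order of the regimes. Under (C1) and (C2), it changes the optimal error for the slices by at most a constant factor. That constant comes from a compactness argument, and Proposition 1 shows that it cannot be uniform in $K$.

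We do not know how fast $K$ may grow below the bound of Proposition 1, nor the optimal rate for the durations when $T\to0$. It would also be useful to replace the enumeration of anchors by a practical procedure.

## Appendix A: Proofs for Section 4.1

We repeatedly use the following fact.

**(E)** *If polynomials $g_1,\dots,g_N$ have nonconstant pairwise differences, then $e^{g_1},\dots,e^{g_N}$ are linearly independent over the polynomials.*

Indeed, along a generic line, one term of any nontrivial relation dominates at infinity.

"Definable" means definable with parameters in $(\mathbb R,+,\cdot,\exp)$, which is o-minimal (Wilkie, 1996). We use these standard consequences (van den Dries, 1998).

- A definable subset of $\mathbb R^s$ is Borel. It either has an interior point, or is null and has dimension less than $s$.
- Dimension does not increase under definable maps and is additive over fibers. Infinite definable sets have positive dimension.
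- A definable family of nonempty sets has a definable selection. A definable function on an open set is $C^1$ on some ball.

The first lemma is a dimension count of the kind used by Sontag (2002).

**Lemma 1.** *Let $\{Z_a:a\in\mathbb R^p\}$ be a definable family of subsets of $\mathbb R^s$. For almost every $(x_0,\dots,x_p)$, each $Z_a$ containing all these points has an interior point.*

*Proof.* Consider the tuples $(a,x_0,\dots,x_p)$ such that $Z_a$ has empty interior and contains every $x_i$. They form a definable set of dimension at most $p+(p+1)(s-1)<(p+1)s$. Its projection onto the $x$ coordinates is null. ∎

We use Theorem 3 of Ax (1971) in the following form. *If real analytic functions $y_1,\dots,y_N$ on a ball are linearly independent over $\mathbb Q$ modulo constants, then*
$$
\operatorname{trdeg}_{\mathbb R}\mathbb R(y_1,\dots,y_N,e^{y_1},\dots,e^{y_N})\ge N+\operatorname{rank}(\nabla y_1,\dots,\nabla y_N), \tag{5}
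$$
*where the rank is the generic rank.*

**Lemma 2.** *Let $\beta$ be nondegenerate and $r=r_1$. For almost every $(v_1,\dots,v_{2r})$ the following holds. Let $\phi$ be an analytic map from a ball in $\mathbb R^r$ to $\mathbb R^r$. Suppose that on this ball each $f(\cdot,v_j)$ is a finite linear combination of functions $e^{a^\top\phi}$ with $a\in\mathbb R^r$. Then $\phi$ is an invertible affine map.*

*Proof.* **Step 1: a bounded defect.** Let $\mathbb F$ be the field generated over $\mathbb R$ by the coordinates of $u$ and $\phi(u)$. Its transcendence degree is at most $2r$.

Let $E$ be a finite set of real linear combinations of these coordinates. Write $\langle E\rangle$ for the $\mathbb Q$-span of $E$ and the real constants, and define
$$
d(E)=\dim_{\mathbb Q}(\langle E\rangle/\mathbb R),\qquad t(E)=\operatorname{trdeg}_{\mathbb F}\mathbb F(e^E),\qquad\delta(E)=d(E)-t(E).
$$
If $y\in\langle E\rangle$, then $e^y$ is algebraic over $\mathbb F(e^E)$. So $\delta$ is nonnegative and nondecreasing in $E$. If $E$ contains the coordinates of $u$, then (5) gives $2r+t(E)\ge d(E)+r$. By monotonicity, $\delta(E)\le r$ for every $E$.

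Let $E_0$ consist of the functions $a^\top\phi$ in the hypothesis. Put $y_{jk}=u^\top B_kv_j$ and $E_j=E_{j-1}\cup\{y_{jk}:k\in[K]\}$. Then the set $J=\{j:\delta(E_j)>\delta(E_{j-1})\}$ has at most $r$ elements.

**Step 2: if $j\notin J$, then $\langle E_j\rangle=\langle E_{j-1}\rangle$.** Modulo $\langle E_{j-1}\rangle$, the functions $y_{j1},\dots,y_{jK}$ generate a free abelian group of rank $s=d(E_j)-d(E_{j-1})$. Choose representatives $x=(x_1,\dots,x_s)$ of a basis, and write
$$
y_{jk}=\nu_k^\top x+g_k,\qquad\nu_k\in\mathbb Z^s,\quad g_k\in\langle E_{j-1}\rangle .
$$
The field $\mathbb L=\mathbb F(e^{E_{j-1}},e^{g_1},\dots,e^{g_K})$ is algebraic over $\mathbb F(e^{E_{j-1}})$. Since $j\notin J$, we have $t(E_j)-t(E_{j-1})=s$. Hence $e^{x_1},\dots,e^{x_s}$ are algebraically independent over $\mathbb L$.

By hypothesis,
$$
\sum_k\ell_ke^{g_k}e^{\nu_k^\top x}=f(\cdot,v_j)\in\mathbb L .
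$$
The left side is a Laurent polynomial in $e^{x_1},\dots,e^{x_s}$. The coefficient of each monomial $e^{\nu_k^\top x}$ is a sum of positive functions, so it is nonzero. Therefore all $\nu_k=0$, which proves the claim.

**Step 3: genericity.** By Step 2, for each $j\notin J$ and each $k$ there is a rational combination $\gamma_{jk}$ of the vectors $B_{k'}v_{j'}$, with $j'\in J$ and $k'\in[K]$, such that
$$
u^\top(B_kv_j-\gamma_{jk})\in\langle E_0\rangle. \tag{6}
$$
We claim that outside a null set not depending on $\phi$, the vectors $B_kv_j-\gamma_{jk}$ span $\mathbb R^r$.

There are only countably many choices of $J$ and of the rational coefficients. Fix one, fix $(v_j)_{j\in J}$, and reveal the remaining $v_j$ one at a time. There are at least $r$ of them. If the span so far is orthogonal to some $h\ne0$, choose $k$ with $B_k^\top h\ne0$. For almost every value of the next $v_j$, we have $h^\top(B_kv_j-\gamma_{jk})\ne0$, so the span grows. This proves the claim.

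Every element of $\langle E_0\rangle$ is an affine function of $\phi$. Hence (6) gives $u=A\phi(u)+a$ for some $A$ and $a$. The matrix $A$ is invertible because $u$ ranges over a ball. ∎

For a competitor $\tilde z$, let $Z(\tilde z)$ be the set of $(u,v)$ for which some $(\tilde u,\tilde v)$ satisfies
$$
\begin{aligned}
f(u,v_j)&=\tilde f(\tilde u,\tilde v_j)\quad(j\le2r_1),\\
f(u_i,v)&=\tilde f(\tilde u_i,\tilde v)\quad(i\le2r_2),\\
f(u,v)&=\tilde f(\tilde u,\tilde v).
\end{aligned}\tag{7}
$$
Thus $Z(\tilde z)$ describes the new pairs of nodes that the competitor can accommodate. It is unchanged when $\tilde z$ is replaced by an equivalent parameter.

**Lemma 3.** *Let $\beta$ be nondegenerate, $n_1\ge2r_2$ and $n_2\ge2r_1$. For almost every $(U,V)$, any $\tilde z$ such that $\tilde F=F$ and $Z(\tilde z)$ has an interior point is equivalent to a parameter satisfying (4).*

*Proof.* **Step 1: the extension is affine.** Put $g(u)=(f(u,v_j))_{j\le r_1}$, and define $\tilde g$ likewise. Fix $u$ such that the $B_k^\top u$ are distinct. If
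$$
h^\top\nabla_uf(u,v)=\sum_k\ell_k(h^\top B_kv)e^{u^\top B_kv}
$$
vanishes for all $v$, then $h=0$ by (E) and nondegeneracy. So these gradients span $\mathbb R^{r_1}$ as $v$ varies. By analyticity, for almost every $V$ the Jacobian of $g$ is invertible on a dense open set.

Choose a $C^1$ solution $(\tilde u,\tilde v)$ of (7) on a ball inside $Z(\tilde z)$. We have $g(u)=\tilde g(\tilde u(u,v))$. Where the Jacobian of $g$ is invertible, so is that of $\tilde g$. By the inverse function theorem, on a smaller ball $\tilde u=\tilde g^{-1}(g(u))$, which is an analytic function of $u$ alone. Lemma 2 gives $\tilde u=A_1u+a_1$ with $A_1$ invertible. By symmetry, after shrinking the ball again, $\tilde v=A_2v+a_2$ with $A_2$ invertible.

**Step 2: the regimes agree.** The last equation of (7) extends by analyticity to all $(u,v)$. By (E), the competitor has $K$ regimes, and after relabeling,
$$
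(A_1u+a_1)^\top\tilde B_k(A_2v+a_2)-u^\top B_kv
$$
is constant for each $k$. The bilinear terms give $A_1^\top\tilde B_kA_2=B_k$. The linear terms give $B_k^\top A_1^{-1}a_1=0$ and $B_kA_2^{-1}a_2=0$ for all $k$. Thus $a_1=0$ and $a_2=0$, and then $\tilde\ell=\ell$.

After a change of bases, we have $\tilde\beta=\beta$, $\tilde u=u$ and $\tilde v=v$. The first line of (7) then gives $f(\cdot,\tilde v_j)=f(\cdot,v_j)$ for $j\le2r_1$.

**Step 3: the embeddings agree up to symmetry.** For each $i$ and each $j\le2r_1$,
$$
f(u_i,v_j)=f(\tilde u_i,\tilde v_j)=f(\tilde u_i,v_j).
$$
Fix $u_i$, and apply Lemma 1 to the sets $\{v:f(u_i,v)=f(a,v)\}$, indexed by $a\in\mathbb R^{r_1}$. Since $2r_1\ge r_1+1$, analyticity gives $f(u_i,\cdot)=f(\tilde u_i,\cdot)$.

For almost every $u_i$, the vectors $B_k^\top u_i$ are distinct. By (E), there is then a permutation $\sigma$ with
$$
B_k^\top\tilde u_i=B_{\sigma(k)}^\top u_i,\qquad\ell_k=\ell_{\sigma(k)}\qquad\text{for all }k.
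$$
The values of $u_i$ for which this linear system has a solution form a subspace $L_\sigma$. Almost every $u_i$ avoids all the proper $L_\sigma$, so we may assume $L_\sigma=\mathbb R^{r_1}$. The solution is unique by nondegeneracy. It therefore equals $Gu_i$ for a matrix $G$, which belongs to $\mathcal G_1$. The argument for $\tilde v_j$ is symmetric. ∎

The subspaces mentioned after (C2) are the proper $L_\sigma$, the kernels of $B_k^\top-B_{k'}^\top$ for $k\ne k'$, and their counterparts for $v$.

**Proof of Theorem 1.** Fix the true $u_i$ for $i\le2r_2$, the true $v_j$ for $j\le2r_1$, and the competitor's number of regimes. The sets $Z(\tilde z)$ then form a definable family with at most $p=\bar K(r_1r_2+1)+4r_1r_2$ parameters.

If $\tilde F=F$, then $Z(\tilde z)$ contains the points $(u_{2r_2+s},v_{2r_1+s})$ for $s\in[p+1]$. These nodes exist because $m(\bar K)\ge p+1+2\max(r_1,r_2)$. Lemmas 1 and 3 give (4).

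If both groups are trivial, (4) determines the slices. Otherwise, say $I\ne G\in\mathcal G_1$, and replace $u_1$ by $Gu_1\ne u_1$. This preserves $F$. The matrix $V$ and the remaining rows of $U$ have full column rank, so only the identity permutation could match the new slices with the old ones. It does not, because the first row of some slice has changed. ∎

**Lemma 4.** *Let $\beta$ be nondegenerate, $n_1>r_1$ and $n_2>r_2$. Let $\dot\beta$ range over a fixed linear space, and let $\dot U$ and $\dot V$ be arbitrary. For almost every $(U,V)$, either $\dot z\mapsto\dot F$ is onto $\mathbb R^{n_1\times n_2}$, or $\dot F=0$ implies $\dot\ell=0$ and $\dot\Theta_k=0$ for all $k$.*

*Proof.* Put $\theta_{ijk}=u_i^\top B_kv_j$. Then
$$
\dot F_{ij}=\sum_ke^{\theta_{ijk}}a_{ijk}(\dot z),\qquad a_{ijk}(\dot z)=\dot\ell_k+\ell_k\dot\theta_{ijk}.
$$
The linear forms $a_{ijk}$ have coefficients polynomial in $(U,V)$. We work over the field generated over $\mathbb R$ by the entries of $U$ and $V$ and all the $e^{\theta_{ijk}}$.

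If the forms $\dot F_{ij}$ are independent over this field, the first alternative holds almost everywhere. Otherwise one of them lies in the span of the others. Permuting the nodes shows that *each* of them does.

Fix $(i,j)$, and let $\mathbb K$ be the subfield generated without $e^{\theta_{ij1}},\dots,e^{\theta_{ijK}}$. These $K$ exponentials are linearly independent over $\mathbb K$. To see this, clear denominators and apply (E), noting that no other exponent contains a product of coordinates of $u_i$ and $v_j$.

The common kernel of the forms other than $\dot F_{ij}$ has a basis with entries in $\mathbb K$. The form $\dot F_{ij}$ vanishes on this basis, so every $a_{ijk}$ vanishes on it. Thus all $a_{ijk}$ lie in the span of the entries of $\dot F$. This remains true after substituting almost every $(U,V)$.

Hence $\dot F=0$ implies $\dot\ell_k\mathbf 1\mathbf 1^\top+\ell_k\dot\Theta_k=0$. For almost every $(U,V)$, there are $x$ and $y$ with $U^\top x=0$, $V^\top y=0$ and $\mathbf 1^\top x=\mathbf 1^\top y=1$. Since $x^\top\dot\Theta_ky=0$, we obtain $\dot\ell_k=0$, and then $\dot\Theta_k=0$. ∎

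**Proof of Theorem 2.** For almost every $(\ell,\mathcal S,W)$, the parameter $\beta$ is nondegenerate and has distinct durations.

Let $\mathcal V$ be the set of pairs $(\ell,\mathcal M)$, with $\ell$ in the open simplex and $\mathcal M\in\mathbb R^{n_1\times n_2\times K}$ of ranks at most $(r_1,r_2,r_3)$. By the dimension formula for Tucker tensors (Koch and Lubich, 2010), $\dim\mathcal V=p(n_1,n_2)$. The pairs for which some rank is smaller form a subset of lower dimension, since the Tucker variety is irreducible.

(a) The Jacobian of $(\ell,\mathcal M)$ has rank $p(n_1,n_2)$ almost everywhere, and the Jacobian of $F$ factors through it. By Lemma 4, the latter is either onto or has the same kernel. This gives the rank. If $n_1n_2<p(n_1,n_2)$, the fiber of $F$ is locally a manifold along which $(\ell,\mathcal M)$ has a nonzero derivative.

(b) Delete the last row and column, and mark the resulting objects with a minus sign. Put $p^-=p(n_1-1,n_2-1)$. Let $\mathcal N$ be the set of matrices whose fiber in $\mathcal V^-$ is infinite or contains a tensor of smaller rank. This set is definable, and $\dim\mathcal N<p^-$.

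By the proof of (a), the Jacobian of $F^-$ has rank $p^-$ almost everywhere. So no open set of parameters is mapped into $\mathcal N$, and $F^-\notin\mathcal N$ almost everywhere.

A competitor with fewer than $K$ regimes can be represented in $\mathcal V$ by repeating a slice. Hence every competitor restricts to one of finitely many elements of $\mathcal V^-$, all of full rank. Each of these determines $\tilde z^-$ up to equivalence, and so determines $Z(\tilde z)$.

Thus, given $z^-$, there are only finitely many possible sets $Z(\tilde z)$. Almost every $(u_{n_1},v_{n_2})$ avoids those with empty interior. But $\tilde F=F$ implies $(u_{n_1},v_{n_2})\in Z(\tilde z)$. Lemma 3 therefore applies, and both groups are trivial. The set of non-identifiable parameters is definable, so Fubini's theorem completes the proof. ∎

The passage from local to global uniqueness by deleting nodes parallels an argument of Tanigawa (2015) in rigidity theory.

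## Appendix B: Proofs for Sections 4.2, 4.3 and 5

We first choose distinct reference points $u_1^0,\dots,u_m^0\in\mathcal D_1$ and $v_1^0,\dots,v_m^0\in\mathcal D_2$. We require that the first $r_1$ of the former and the first $r_2$ of the latter be bases. Call a direction *pinned* if it leaves these $r_1+r_2$ embeddings fixed. Almost every choice gives an $m\times m$ parameter $\zeta^0=(\beta,U^0,V^0)$ with three properties.

- **(R1)** Every parameter with at most $K$ regimes and the same merged intensity is equivalent to $\zeta^0$. This follows from Theorem 1 and (C2).
- **(R2)** The derivative of $F$ at $\zeta^0$ is injective on pinned directions. Indeed, $m^2>m(r_1+r_2)+K(r_1r_2+1)$, so the second alternative of Lemma 4 holds with $\dot\beta$ unrestricted. The pinned corner of $\dot\Theta_k=0$ gives $\dot B_k=0$. Nondegeneracy then gives $\dot U=0$ and $\dot V=0$.
- **(R3)** Condition (C2) remains true when its identities are required only at the reference points. This follows from Lemma 1, applied to the zero sets of $f(u,\cdot)-f(u',\cdot)$ and $h^\top\nabla_uf(u,\cdot)$. Each family has $2r_1<m$ parameters, and the argument for $v$ is symmetric.

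Call anchors $I=(i_1,\dots,i_m)$ and $J=(j_1,\dots,j_m)$ *good* if each $u_{i_a}$ is within $\varepsilon$ of $u_a^0$ and each $v_{j_a}$ is within $\varepsilon$ of $v_a^0$. Define
$$
\|\Delta\|_{I,J}^2=\sum_{I\times J}\Delta_{ij}^2+\frac1{n_1}\sum_{[n_1]\times J}\Delta_{ij}^2+\frac1{n_2}\sum_{I\times[n_2]}\Delta_{ij}^2 .
$$

**Lemma 5.** *For every sufficiently small constant $\varepsilon$ the following holds. If $(I,J)$ is good, $\tilde z\in\mathcal C$ and $\omega=\|\tilde F-F\|_{I,J}\le\varepsilon$, then $\tilde z$ is equivalent to a parameter $z'$ with entries bounded by $C$ and*
$$
\|\beta'-\beta\|^2+\frac{\|U'-U\|_F^2}{n_1}+\frac{\|V'-V\|_F^2}{n_2}\le C\omega^2. \tag{8}
$$
*Consequently, $\mathcal L(\tilde z)\le C\|\tilde F-F\|_{I,J}^2$ for all good anchors and all $\tilde z\in\mathcal C$.*

*Proof.* **The anchors.** Let $\zeta$ and $\tilde\zeta$ be the restrictions of $z$ and $\tilde z$ to the anchors. We claim that some relabeling and change of bases, with $\|A_1^{\pm1}\|_2,\|A_2^{\pm1}\|_2\le C$, brings $\tilde\zeta$ within $C\|F(\tilde\zeta)-F(\zeta)\|_F$ of $\zeta$.

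Otherwise, take counterexamples $(\zeta_s,\tilde\zeta_s)$ with $\varepsilon=1/s$ and $C=s$. Then $\zeta_s\to\zeta^0$. Along a subsequence, $\tilde\zeta_s$ converges to a parameter with the same merged intensity as $\zeta^0$. By (R1), this limit has $K$ distinct regimes of positive duration and is equivalent to $\zeta^0$.

Relabel $\tilde\zeta_s$ as in this equivalence, and change bases so that its difference from $\zeta_s$ is pinned. These changes of bases converge to invertible matrices, and the transformed parameters $\zeta_s'$ converge to $\zeta^0$. For large $s$, the failure of the claim gives
$$
\|\zeta_s'-\zeta_s\|>s\|F(\zeta_s')-F(\zeta_s)\|_F.
$$
A limit point of the normalized differences is then a pinned unit direction with $\dot F=0$. This contradicts (R2). Let $z'$ be the result of applying the transformation in the claim to all of $\tilde z$.

**The other nodes.** For $u\in\mathcal D_1$ and $u'$ in a fixed ball, we have, when $\varepsilon$ is small,
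$$
\|u'-u\|^2\le C\sum_{j\in J}\{f(u',v_j)-f(u,v_j)\}^2. \tag{9}
$$
Indeed, along a convergent sequence of counterexamples, the first part of (R3) forces $u'-u\to0$. A limit point of $(u'-u)/\|u'-u\|$ then violates the second part.

For $j\in J$, the claim gives
$$
|f(u_i',v_j)-f(u_i,v_j)|\le|\tilde F_{ij}-F_{ij}|+C\omega .
$$
Insert this into (9), average over $i$, and argue symmetrically for $V$. This proves (8). The last assertion follows from (8) when $\omega\le\varepsilon$, and otherwise from the boundedness of $\mathcal L$. ∎

Take $\varepsilon$ small enough that the balls around the reference points are disjoint. With probability approaching 1, each ball contains at least $cn$ embeddings. We work on this event. Under a uniform choice of good anchors, each pair $(i_a,j_{a'})$ is uniform on a set of at least $cn^2$ node pairs. Hence, for every matrix $\Delta$,
$$
\text{some good }(I,J)\text{ satisfies }\|\Delta\|_{I,J}\le C\|\Delta\|_n. \tag{10}
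$$
Together with Lemma 5 and the Lipschitz property of the exponential on bounded sets, this gives
$$
c\,\mathcal L(\tilde z)\le\|\tilde F-F\|_n^2\le C\mathcal L(\tilde z)\qquad\text{for all }\tilde z\in\mathcal C. \tag{11}
$$

**Lemma 6.** *For every $H$, we have $\mathcal L(\mathcal U(H))\le C\{\|H-F\|_n^2+1/(nT)\}$.*

*Proof.* Put $\omega=\|H-F\|_n+(nT)^{-1/2}$, and choose anchors by (10) for $\Delta=H-F$. Let $z^\circ$ be $z$ rounded to the grid, and let $\tilde z$ be the candidate completed from the anchor part of $z^\circ$. Each remaining row and column is optimized, so
$$
\|\tilde F-H\|_{I,J}\le\|F^\circ-H\|_{I,J}\le C\omega .
$$
Thus $\|\tilde F-F\|_{I,J}\le C\omega$. Lemma 5 and (11) give $\|\tilde F-F\|_n\le C\omega$. The returned candidate fits $H$ at least as well, so its merged intensity is also within $C\omega$ of $F$. Now apply (11). ∎

**Lemma 7.** *For every $\kappa>0$ there is a constant $q$ such that, for every $\tilde z\in\mathcal C$, some matrix $M$ of rank at most $q$ satisfies $\|F-\tilde F-M\|_n^2\le\kappa^2\mathcal L(\tilde z)$.*

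*Proof.* Write $e^x=g(x)+h(x)$, where $g$ is a Taylor polynomial of degree $d$, chosen so that $|h|,|h'|\le\kappa/\sqrt{2K}$ on $[-b^3,b^3]$. Let $M$ be $F-\tilde F$ with the exponential replaced by $g$. Each column of $M$ is a polynomial of degree at most $d$ in $u_i$, minus one in $\tilde u_i$. So $\operatorname{rank}M\le2\binom{d+r_1}{r_1}$.

After the optimal relabeling, the remainder has norm at most
$$
\frac\kappa{\sqrt{2K}}\sum_k\big(|\ell_k-\tilde\ell_k|+\|\Theta_k-\tilde\Theta_k\|_n\big).
$$
The Cauchy–Schwarz inequality finishes the proof. ∎

**Lemma 8.** *With probability approaching 1, $\|X-F\|_2\le\tau$.*

*Proof.* Condition on the embeddings.

Suppose $T\ge n^{-1/2}$, and put $\xi=Y-TF$. Bandeira and van Handel (2016, Theorem 3.1) show that for fixed $a_{ij}$ and independent standard Gaussians $g_{ij}$,
$$
\mathbb E\|(g_{ij}a_{ij})\|_2\le C\Big(\max_i\|a_{i\cdot}\|+\max_j\|a_{\cdot j}\|+\sqrt{\log n}\,\max_{i,j}|a_{ij}|\Big).
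$$
Poisson moments satisfy $\mathbb E|\xi_{ij}|^s\le C_s(T+T^{s/2})$ for $s\ge2$. Since $nT^2\ge1$, Rosenthal's inequality bounds the fourth central moment of $\|\xi_{i\cdot}\|^2$ by $Cn^3T^4$. Therefore $\mathbb E\max_i\|\xi_{i\cdot}\|^2\le CnT$, and likewise for columns. Sixteenth moments give
$$
\mathbb E\max_{i,j}\xi_{ij}^2\le Cn^{1/4}\max(1,T)=o(nT/\log n).
$$
Symmetrization now yields $\mathbb E\|\xi\|_2\le C\sqrt{nT}$. The spectral norm is convex and 1-Lipschitz in the entries, so the Efron–Stein inequality bounds its variance by $4\,\mathbb E\max_{i,j}\xi_{ij}^2=o(nT)$. Chebyshev's inequality applies.

Suppose $T<n^{-1/2}$. We use the main theorem of Le et al. (2017). Consider a graph on $N$ vertices with independent edges, adjacency matrix $A$, and $d=N\max_{i,j}\mathbb EA_{ij}$. With probability at least $1-1/N$, deleting the edges at any set of at most $10N/d$ vertices gives a matrix $A'$ with $\|A'-\mathbb EA\|_2\le C(\sqrt d+\sqrt{d'})$, where $d'$ is the new maximum degree.

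In our bipartite graph, $d\asymp nT$ and $d'\le CnT$. By the Chernoff bound, the expected number of trimmed nodes is at most $2ne^{-cnT}=o(N/d)$, so the theorem applies with probability approaching 1. Finally, $|1-e^{-TF_{ij}}-TF_{ij}|\le CT^2$. This bias has spectral norm at most $CnT^2\le C\sqrt{nT}$. ∎

**Proof of Theorem 3.** **Upper bound.** Put $\Delta=F-F^{(s)}$ and $\hat\Delta=\mathcal T_\tau(X-F^{(s)})$. By Lemma 8 and Weyl's inequality, $\|\hat\Delta-\Delta\|_2\le2\tau$, and each singular value of $\hat\Delta$ is at most the corresponding one of $\Delta$. By Lemma 7, both matrices are within $\kappa\mathcal L(z^{(s)})^{1/2}$, in the norm $\|\cdot\|_n$, of matrices of rank at most $q$.

Separating the first $2q$ singular values of $\hat\Delta-\Delta=H^{(s+1)}-F$ from the rest gives
$$
\|H^{(s+1)}-F\|_n^2\le\frac{8q\tau^2}{n_1n_2}+4\kappa^2\mathcal L(z^{(s)}).
$$
For a small constant $\kappa$, Lemma 6 yields
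$$
\mathcal L(z^{(s+1)})\le\tfrac12\mathcal L(z^{(s)})+\frac C{nT}.
$$
The stated bound follows by induction.

**Selection of $K$.** With $K$ regimes, $\|X-\hat F\|_2\le Cn(nT)^{-1/2}$, so the fit is accepted. A fit with fewer regimes belongs to $\mathcal C$ after padding with zero durations, and it has $\mathcal L\ge\min_k\ell_k^2$. By (11) and Lemma 7,
$$
c\,\mathcal L\le\frac{q\|F-\hat F\|_2^2}{n_1n_2}+\kappa^2\mathcal L .
$$
For small $\kappa$ this gives $\|F-\hat F\|_2\ge cn$. Since $\tau=o(n)$, the fit is rejected.

**Lower bound.** Condition on $V$, and define
$$
N(u)^2=\frac1{n_2}\sum_k\|VB_k^\top u\|^2,\qquad\hat N_i^2=\frac1{n_2}\sum_{k,j}(\hat\Theta_k)_{ij}^2 .
$$
With probability approaching 1, $N(u)\ge c\|u\|$ for all $u$. Any estimator has loss at least $n_1^{-1}\sum_i\{\hat N_i-N(u_i)\}^2$.

Let $Q_u$ be the law of the time-stamped edges of an out-node with embedding $u$. For $\|u\|\le b$, the Kullback–Leibler divergence between $Q_u$ and $Q_{(1+\delta)u}$ is at most $CnT\delta^2$. Choose $\delta=c(nT)^{-1/2}$ so that their total variation distance is at most $1/2$.

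Fix $a>0$ with $\Pr(\|u_i\|\ge a)\ge1/2$. For $a\le\|u\|\le b$, we have $N((1+\delta)u)-N(u)\ge2s$, where $s\asymp\delta$. So, for any estimate $\hat N$ based on that node's edges, the error probability $\alpha(u)=Q_u(|\hat N-N(u)|\ge s)$ satisfies
$$
\alpha(u)+\alpha((1+\delta)u)\ge1/2.
$$
Let $\varphi$ be the density of $u_i$, and put $\varphi_\delta(u)=(1+\delta)^{r_1}\varphi((1+\delta)u)$. Since $\varphi_\delta\to\varphi$ in $L^1$,
$$
2\int\alpha\varphi\ge\frac12\int_{\|u\|\ge a}\min(\varphi,\varphi_\delta)\ge\frac14-o(1).
$$

Define $\alpha_i=\inf_x\Pr(|x-N(u_i)|\ge s\mid\text{edges of node }i)$. These variables are independent, and their means are eventually at least $1/10$. Given all the data, the $u_i$ are independent, and $|\hat N_i-N(u_i)|\ge s$ has conditional probability at least $\alpha_i$. Two applications of Hoeffding's inequality show that at least $n_1/20$ nodes incur such an error, with probability approaching 1. The loss is then at least $s^2/20$. ∎

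**Proof of Theorem 4.** Program (2) is invariant under changes of bases. By Theorem 3, (10), (11) and Lemma 5, we may therefore assume that $\hat z$ has bounded entries and satisfies (8) with $\omega^2=C/(nT)$.

By (R2) and continuity, at all $m\times m$ parameters near $\zeta^0$, every pinned direction satisfies
$$
|\dot\ell_k|\le C\sum_{i,j\le m}|\dot F_{ij}|. \tag{12}
$$
Any direction can be pinned by an infinitesimal change of bases, which affects neither $\dot\ell$ nor $\dot F$. So (12) holds for all directions.

By (8), only $o(n)$ estimated embeddings are more than $\varepsilon$ from the truth. Each reference point therefore has at least $cn$ estimated embeddings within $2\varepsilon$. For small $\varepsilon$, (12) applies at $\hat z$ to all anchors drawn from these sets. Averaging over them gives
$$
|\dot\ell_k|\le\frac C{n_1n_2}\sum_{i,j}|\dot F_{ij}|\qquad\text{for all }\dot z .
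$$
By the Hahn–Banach theorem, (2) is feasible and the entries of $\Omega_k$ are bounded by $C$.

Take $\dot z=z-\hat z$, and write $F-\hat F=\dot F+\Gamma$. Taylor's theorem gives
$$
|\Gamma_{ij}|\le C\big(\|\hat\beta-\beta\|^2+\|\hat u_i-u_i\|^2+\|\hat v_j-v_j\|^2\big).
$$
By the constraint in (2),
$$
\check\ell_k-\ell_k=\langle\Omega_k,\Gamma\rangle_n+\langle\Omega_k,\,2Y''/T-F\rangle_n .
$$
The first term is $O(1/(nT))$ by (8). Given $Y'$ and the embeddings, the second has mean zero and variance $O(1/(n^2T))$.

For the lower bound, moving duration $\delta$ between two regimes changes each $F_{ij}$ by $O(\delta)$. The Kullback–Leibler divergence is $O(n^2T\delta^2)$, and Pinsker's inequality applies. ∎

**Proof of Corollary 1.** Compute $\hat z$ and $\check\ell$ from the unstamped edges. The stamped edges are independent of these, and their number diverges in probability. Given that number, they are independent draws from the density proportional to $e^{\theta_{ij}(t)}$.

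Each of the $K!$ orderings of the fitted regimes gives a candidate density. All these densities are bounded above and below relative to the uniform density. By Theorem 3, the correct ordering has Kullback–Leibler divergence $o_P(1)$ from the truth.

Any other ordering uses a wrong slice during a fraction at least $\min_k\ell_k-o_P(1)$ of the window. For $k\ne k'$, the law of large numbers shows that $\Theta_k-\Theta_{k'}$ is at distance at least $c$, in $\|\cdot\|_n$, from every constant matrix. So the divergence of a wrong ordering is bounded below.

By Hoeffding's inequality, maximum likelihood selects the correct ordering with probability approaching 1. Let $\hat\eta/T$ consist of the partial sums of $\check\ell$ in that order, and apply Theorem 4. ∎

**Proof of Proposition 1.** Both $u^\top O_\alpha v$ and $u^\top O_\alpha\Sigma v$ have the form $\|u\|\|v\|\cos(\alpha+\alpha_0)$, for suitable phases $\alpha_0$. Their exponentials therefore have the same average over $\alpha$. This identity is an instance of the mean value theorem of Ásgeirsson (1937). Also $\operatorname{tr}(O_\alpha^\top O_{\alpha'}\Sigma)=0$, which gives the stated distance.

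For $s<K$, the average of $\cos^s(\alpha+\alpha_0)$ over $K$ equally spaced angles does not depend on $\alpha_0$. By Taylor expansion, the merged intensities of the two rounded models differ entrywise by at most $Cb^{2K}/K!$. Their Kullback–Leibler divergence is at most $CNb^{4K}/(K!)^2$, which tends to zero by Stirling's formula. ∎
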